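# Polylogarithmic Regret per Feature for Logistic Regression on Exchangeable Trapezoidal Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trapezoidal data stream, features are added over time and are never observed on earlier instances. One new feature can change the best weight of every old one, so it is unclear whether earlier labels keep their value. We show that they do for logistic regression, comparing the learner in each round with the best model on the features visible in that round. Suppose that the $T$ examples are exchangeable, that $D$ features in $[-1,1]$ arrive on a schedule independent of the data, and that the comparators have $\ell_1$-norm at most $U\ge1$. We give a learner with expected regret $O(D\ln T\ln(UT))$, whereas retraining guarantees only $\tilde O(\min\{D^2,\sqrt{DT}\})$. Our bound is optimal up to a constant when $\ln(UT)\le D\le T^{1/4}$, $U\ge 2D$ and $T$ is large. With a budget of $Q$ labels the regret is $O((T/Q)D\ln Q\ln(UQ))$, and for $Q,U\ge D$ no query rule improves this by more than logarithmic factors. On i.i.d. streams with enough unlabeled data, the factor $\ln Q$ can be removed. The results are statistical: our learners take time exponential in $D$.

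**Additional Key Words and Phrases:** trapezoidal data streams, label scarcity, logistic regression, minimax regret

## 1 INTRODUCTION

Many prediction systems outlive the list of features they were built with. A monitoring network gains sensors, or a clinic adds tests, while the records already collected cannot be measured again. Such data are called trapezoidal data streams [2]. Gu, Qian and Hou [1] observed that their labels are often expensive, and proposed the active learner FLLS. Their aim was to keep profiting from old labels after the feature space has grown.

The error bounds in [1] compare the learner with a single weight vector, cut down to the visible coordinates. This does not fully capture that aim, because the right weight for an old feature depends on which other features are present. The natural target is the best model on the features visible *now*. Reaching it poses two difficulties. First, all its weights may change at each of the $D$ arrivals, so the successive targets have about $D^2$ parameters in total. Second, an old example cannot be used to evaluate a new model, because it lacks the new features.

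A direct approach is to retrain. In a fixed feature space, Bayesian logistic regression has regret $O(D\ln(UT))$ [3, 4]. Restarting it at every arrival gives $O(D^2\ln(UT))$. Restarting it every $n$ rounds gives $O((T/n)D\ln(UT)+n)$, which is $\tilde O(\sqrt{DT})$ for the best $n$. We know of no better distribution-free guarantee for this target. In terms of labels, retraining spends $\tilde O(\min\{D^2/\varepsilon,D/\varepsilon^2\})$ to reach average regret $\varepsilon$, against $\tilde O(D/\varepsilon)$ in a fixed space.

We show that $\tilde O(D/\varepsilon)$ labels suffice in a growing space too. Our learner keeps a distribution over labelings of a window of recent instances, and pays for one sufficient statistic per feature. Its analysis reverses time in the sum of the losses, after which that sum telescopes.

The contributions are as follows. The arrival schedule is always independent of the data.

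1. For exchangeable streams with features in $[-1,1]$, we obtain regret $O(D\ln T\ln(UT))$. For integer features bounded by $M$, we obtain $O(D\ln T\ln(MT))$ with no restriction on the weights. The model may be misspecified, and the method covers every log-linear model with finitely many labels.
2. We prove a matching lower bound for $\ln(UT)\le D\le T^{1/4}$, $U\ge2D$ and large $T$. In this range, growth multiplies the classical bound $D\ln(UT)$ by $\Theta(\ln T)$.
3. For every label budget $Q\ge D$ and every $U\ge D$, the minimax regret is $DT/Q$ up to logarithmic factors. For i.i.d. streams with $T\ge2U^2Q^3\ln(2D)$, it is $\Theta((T/Q)D\ln Q)$ when $Q\ge4D^3$, $UQ$ is polynomial in $D$, and $D$ is large.

Section 2 reviews earlier work, Section 3 describes the algorithms, Section 4 proves the bounds, and Section 5 concludes.

## 2 RELATED WORK

Two lines of work are relevant: learning when the features change, and learning from few labels.

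### 2.1 Online Learning from Dynamic Feature Spaces

Zhang et al. [2] introduced trapezoidal streams, with bounds against a fixed comparator. Hou, Zhang and Zhou [5] allow features to vanish, and Xu et al. [6] give generalization bounds for several ways of reusing old data.

Two papers come closest to our benchmark. Rostamizadeh, Agarwal and Bartlett [7] let the comparator depend on which features are observed. They show that on arbitrary sequences, an unrestricted dependence amounts to a separate problem for every pattern. Agarwal et al. [8] treat i.i.d. data, nested feature sets and a strongly convex objective. They compare the last iterate with a weighted average of past comparators, and note that comparison with the current one is harder.

Dynamic regret bounds for curved losses [9, 10] do allow a moving comparator, but they grow as $T^{1/3}P_T^{2/3}$, where $P_T$ is its path length. In statistics, trapezoidal data are a case of monotone missingness. This has been studied for Gaussian models since Anderson [11]; see [12] for recent work on linear regression.

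### 2.2 Online Learning with Label Scarcity

FLLS builds on margin-based selective sampling [13]. Our upper bounds need only queries that ignore the instance, as in label-efficient prediction [14]. Our lower bounds hold for all query rules. One of our algorithms uses the known fact that logistic risk depends on the labels only through a mean vector; see Patrini et al. [15].

## 3 OUR PROPOSED APPROACH

### 3.1 Notations

Let $\mathcal Y$ be a finite label set, and let $(x_1,y_1),\dots,(x_T,y_T)$ be exchangeable. This includes i.i.d. data and a fixed data set in uniformly random order. The features are real functions $\phi_1(x,y),\dots,\phi_D(x,y)$. A vector $w\in\mathbb R^k$ defines the model

$$p_w(y\mid x)\propto\exp\Big(\sum_{j\le k}w_j\phi_j(x,y)\Big).$$

The *binary case* has $\mathcal Y=\{-1,+1\}$, $x\in\mathbb R^D$ and $\phi_j(x,y)=x^{(j)}\mathbb I[y=+1]$. Then $p_w(y\mid x)=\sigma(y\,w\cdot x)$, where $\sigma(z)=1/(1+e^{-z})$ and the product uses the first $k$ coordinates.

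Feature $j$ arrives in round $t_j$. The schedule $1\le t_1\le\dots\le t_D\le T$ is fixed and unknown to the learner. Put $d_t=\#\{j:t_j\le t\}$. In round $t$, the learner sees $\phi_j(x_t,\cdot)$ for $j\le d_t$ and outputs a distribution $p_t$ on $\mathcal Y$. It may then query $y_t$, at most $Q\le T$ times in all. The loss is charged whether or not it queries.

For $1\le U\le\infty$, define

$$L_k(U)=\inf_{w\in\mathbb R^k,\ \|w\|_1\le U}\mathbb E[-\ln p_w(y_1\mid x_1)],\qquad
\mathrm{Reg}(U)=\sum_{t=1}^T\Big(\mathbb E[-\ln p_t(y_t)]-L_{d_t}(U)\Big). \tag{1}$$

The numbers $L_k(U)$ are nonnegative and nonincreasing in $k$, and $L_0(U)=\ln|\mathcal Y|$.

The benchmark in (1) is at least as good as every fixed vector, and it can be better by $\Omega(T)$. For example, let $y$ and $x^{(1)}$ be independent uniform signs, and let $x^{(2)}=2x^{(1)}+y$ arrive halfway through. Near-optimal loss requires $w_1\approx0$ in the first half and a large negative $w_1$ in the second.

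### 3.2 The Proposed Algorithm

First assume that all past labels are known and that the features are integers in $[-M,M]$.

A *window* $W$ is a set of consecutive rounds ending at the current round. For a labeling $v\in\mathcal Y^W$, let

$$S_k(v)=\Big(\sum_{s\in W}\phi_j(x_s,v_s)\Big)_{j\le k}.$$

The *$k$-fiber* of $v$ is the set of labelings with the same value of $S_k$, and $C_k(v)$ is its size. A *code of order $k$* is a strictly positive distribution on $\mathcal Y^W$ of the form $q(v)=F(S_k(v))$. We call $F$ its table. Conditioning on sufficient statistics is classical in logistic regression [16], and describing a sequence by its fiber is enumerative coding [17].

The algorithm uses two operations.

**Extend** turns a code of order $k-1$ into a code of order $k$. It divides the mass of each $(k-1)$-fiber equally among the $k$-fibers inside it. If there are $R(v)$ of these inside the $(k-1)$-fiber of $v$, then

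$$q^{\rm new}(v)=q(v)\,\frac{C_{k-1}(v)}{R(v)\,C_k(v)}. \tag{2}$$

**Halve** splits $W$ into its older half $W'$ and its newer half $W''$. Let $q'$ and $q''$ be the marginals of $q$ on these halves. The new code lives on $W''$:

$$q^{\rm new}(v)=\frac12\,q''(v)+\frac12\,\frac{q(y_{W'},v)}{q'(y_{W'})}. \tag{3}$$

One term ignores the labels of the older half, and the other conditions on them. Since $S_k$ is additive over the halves, (3) is again a code of order $k$.

Write $\lfloor a\rfloor_2$ for the largest power of two not exceeding $a$.

> **Algorithm 1.** Shrinking-Window Forecaster (SWF), round $t$
>
> 1. Let $W$ be the last $\lfloor t\rfloor_2$ rounds. Set $k=0$ and let $q$ be uniform on $\mathcal Y^W$.
> 2. While feature $k+1$ is visible throughout $W$, apply Extend and increase $k$ by one.
> 3. If $W=\{t\}$, output $p_t=q$. Otherwise apply Halve, replace $W$ by $W''$, and return to step 2.

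Every table has at most $(2MT+1)^D$ entries, and fiber sizes can be found by dynamic programming. A round therefore takes $(2MT+1)^{O(D)}|\mathcal Y|$ arithmetic operations.

### 3.3 The Query Strategy

Now let the features lie in $[-1,1]$, and let $T$, $Q$ and a finite $U$ be given. Cut the stream into $N\le Q$ blocks of length $b=\lceil T/Q\rceil$, the last possibly shorter. Query the final round of each block. Let $e_i$ be the number of features visible at the start of block $i$, and put $e_0=0$. We use this strategy in two algorithms.

**SWF-I** replaces $\phi_j$ by the integer nearest to $M\phi_j$, where $M=\lceil UQ\rceil$. In each round of block $i$, it runs round $i$ of SWF on the $i-1$ queried examples followed by the current instance. An example from block $h$ is given its first $e_h$ features.

**Moment Mixture (MM)** is for the binary case and also uses the unlabeled instances. Take a grid $G$ of $\lceil UQ\rceil^D$ points that covers $[-1,1]^D$ to within $1/(UQ)$ in every coordinate. Each $\nu\in G$ is an expert. In block 1 it predicts uniformly. In block $i\ge2$ it uses a minimizer of

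$$\frac1b\sum_{s\in\text{block }i-1}\ln(1+e^{w\cdot x_s})-w\cdot\nu
\quad\text{over } w\in\mathbb R^{e_{i-1}},\ \|w\|_1\le U. \tag{4}$$

MM predicts with the Bayesian mixture of these experts. The prior is uniform, and the weights are updated on the queried labels.

## 4 THEORETICAL ANALYSIS

Two lemmas lead to the main upper bound, Theorem 1. Theorems 2 and 3 treat label budgets, and Theorems 4 and 5 give lower bounds.

For a window of length $n$ and a code $q$ on it, put

$$J_k(n)=\frac1n\,\mathbb E\ln C_k(y_W),\qquad \lambda(q)=\frac1n\,\mathbb E[-\ln q(y_W)].$$

By exchangeability, $J_k(n)$ does not depend on the position of the window.

**Lemma 1.** *For all $k\le D$ and $n\le T$, we have $J_0(n)=\ln|\mathcal Y|$ and $J_k(n)\le L_k(\infty)$.*

*Proof.* There is only one $0$-fiber, which gives the first claim. For $w\in\mathbb R^k$, the probability $\prod_{s\in W}p_w(v_s\mid x_s)$ is constant on each $k$-fiber. Hence

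$$C_k(y_W)\prod_{s\in W}p_w(y_s\mid x_s)\le1.$$

Take logarithms, then expectations, then the infimum over $w$. □

**Lemma 2.** *The following hold throughout Algorithm 1.*

*(a) Extending to order $k$ on a window of length $n$ gives*

$$\lambda(q^{\rm new})\le\lambda(q)+J_k(n)-J_{k-1}(n)+\frac{\ln(2Mn+1)}{n}.$$

*(b) Halving gives $\lambda(q^{\rm new})\le\lambda(q)$.*

*Proof.* The $k$th statistic is an integer in $[-Mn,Mn]$, so $R(v)\le2Mn+1$. Part (a) follows from (2).

For (b), we use the following invariant: the table $F$ is determined by the examples preceding $W$ and by the *unordered* collection of instances in $W$. This holds for the uniform code. Extend preserves it, since the number of labelings with given statistics does not depend on the order of the instances. Halve preserves it, since $W'$ precedes the new window and the sum defining $q'(y_{W'})$ is symmetric in the instances of $W''$.

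Now swap the examples in $W'$ with those in $W''$. This changes neither $F$ nor the law of the stream, and it interchanges $q'(y_{W'})$ and $q''(y_{W''})$. Therefore

$$\mathbb E\ln q''(y_{W''})=\mathbb E\ln q'(y_{W'}).$$

Applying the convexity of $-\ln$ to (3) gives

$$\mathbb E[-\ln q^{\rm new}(y_{W''})]
\le\tfrac12\,\mathbb E\big[-\ln q''(y_{W''})-\ln q(y_W)+\ln q'(y_{W'})\big]
=\tfrac12\,\mathbb E[-\ln q(y_W)].$$

Divide by $|W''|=n/2$. □

**Theorem 1.** *Let the stream be exchangeable, with integer features in $[-M,M]$, and let all labels be observed. Put $T_j=T-t_j+1$. For every schedule, SWF satisfies*

$$\mathrm{Reg}(\infty)\le\sum_{j=1}^D\log_2(2T_j)\ln(2MT_j+1)\le D\log_2(2T)\ln(2MT+1).$$

*Proof.* Write $g_j(n)=J_{j-1}(n)-J_j(n)$ and $c(n)=\ln(2Mn+1)/n$.

In round $t$, feature $j$ is visible on a window of length $n$ exactly when $n\le t-t_j+1$. It is therefore added at length $n_{tj}=\lfloor t-t_j+1\rfloor_2$. The initial code has $\lambda=\ln|\mathcal Y|$, so Lemma 2 gives

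$$\mathbb E[-\ln p_t(y_t)]\le\ln|\mathcal Y|-\sum_{j\le d_t}g_j(n_{tj})+\sum_{j\le d_t}c(n_{tj}). \tag{5}$$

For a fixed $t$ the gains $g_j$ do not telescope, because they are taken at different window lengths. We therefore sum over $t$ and group the terms by the age $a=t-t_j+1$ of the feature. Feature $j$ reaches age $a$ within the stream exactly when $j\le d_{T-a+1}$. Thus

$$\begin{aligned}
\sum_{t=1}^T\sum_{j\le d_t}g_j(n_{tj})
&=\sum_{a=1}^T\ \sum_{j\le d_{T-a+1}}g_j(\lfloor a\rfloor_2)\\
&=\sum_{a=1}^T\Big(\ln|\mathcal Y|-J_{d_{T-a+1}}(\lfloor a\rfloor_2)\Big)\\
&\ge T\ln|\mathcal Y|-\sum_{t=1}^TL_{d_t}(\infty).
\end{aligned} \tag{6}$$

The last step uses Lemma 1 and the substitution $t=T-a+1$.

It remains to sum the costs. Each power of two $n$ equals $\lfloor a\rfloor_2$ for at most $n$ ages, and at most $\log_2(2T_j)$ powers occur for feature $j$. Hence

$$\sum_{a=1}^{T_j}c(\lfloor a\rfloor_2)\le\log_2(2T_j)\ln(2MT_j+1).$$

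Combining this with (5) and (6) proves the theorem. □

The proof never bounds how far the best weights move. It also uses no condition on curvature or on the covariance of the features. We next allow real features and a label budget.

**Theorem 2.** *Let the stream be exchangeable, with features in $[-1,1]$, and let $1\le U<\infty$. For every schedule, SWF-I uses at most $Q$ labels and satisfies*

$$\mathrm{Reg}(U)\le\Big\lceil\frac TQ\Big\rceil\Big(D\log_2(2Q)\ln\big(2Q\lceil UQ\rceil+1\big)+\ln|\mathcal Y|+1\Big).$$

*Proof.* Let $\|w\|_1\le U$. Using $w/M$ with the rounded features changes each score by at most $U/(2M)$. It therefore changes the loss by at most $U/M\le1/Q$.

Let $\lambda_i$ be the expected loss of SWF in round $i$ of a fully labeled stream of length $N$, with $e_i$ rounded features visible in round $i$. By Theorem 1,

$$\sum_{i=1}^N\lambda_i\le\sum_{i=1}^NL_{e_i}(U)+1+D\log_2(2Q)\ln(2MQ+1).$$

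By exchangeability, every round of block $i$ has expected loss $\lambda_i\ge0$. The total expected loss of SWF-I is thus at most $b\sum_i\lambda_i$.

For $2\le i\le N$, block $i-1$ has $b$ rounds, each with $d_t\le e_i$. Hence

$$b\sum_{i=2}^NL_{e_i}(U)\le\sum_{t=1}^TL_{d_t}(U). \tag{7}$$

Finally, $L_{e_1}(U)\le\ln|\mathcal Y|$. □

This also gives an error bound in the style of [1]. The most probable label is wrong only if $p_t(y_t)\le1/2$. So the expected number of errors is at most $\big(\sum_tL_{d_t}(U)+\mathrm{Reg}(U)\big)/\ln2$.

SWF-I does not learn from unlabeled instances. When they are plentiful, MM saves one logarithm.

**Theorem 3.** *Consider the binary case with i.i.d. examples and features in $[-1,1]$. If $T\ge2U^2Q^3\ln(2D)$, then for every schedule MM satisfies*

$$\mathrm{Reg}(U)\le\lceil T/Q\rceil\,\big(D\ln\lceil UQ\rceil+6\big).$$

*Proof.* The risk of $w$ is $A(w)-w\cdot\mu$, where $A(w)=\mathbb E\ln(1+e^{w\cdot x})$ and $\mu=\mathbb E[x\,\mathbb I[y=+1]]$. Choose $\nu\in G$ with $\|\nu-\mu\|_\infty\le1/(UQ)$.

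Let $\hat A$ be the empirical average in (4). The function $\ln(1+e^z)$ is 1-Lipschitz. Symmetrization, contraction and the Rademacher bound for the $\ell_1$ ball [18, Chapter 26] give

$$\mathbb E\sup_{\|w\|_1\le U}\big(A(w)-\hat A(w)\big)\le2U\sqrt{2\ln(2D)/b}\le2/Q.$$

Let $\hat w$ minimize (4), and let $w^*$ minimize the risk over the same set. The excess risk of $\hat w$ is at most

$$(A-\hat A)(\hat w)+(\hat A-A)(w^*)+(\hat w-w^*)\cdot(\nu-\mu).$$

The middle term has mean zero, and the last is at most $2/Q$. So expert $\nu$ has expected loss at most $L_{e_{i-1}}(U)+4/Q$ in each round of block $i$.

On the queried rounds, the total loss of the mixture exceeds that of $\nu$ by at most $\ln|G|$. The mixture is fixed within a block, so all rounds of a block have the same expected loss. The total expected loss is therefore at most

$$b\Big(\sum_{i=1}^NL_{e_{i-1}}(U)+4+D\ln\lceil UQ\rceil\Big).$$

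Bound the first two terms of the sum by $\ln2$ each, and apply (7) to the rest. □

We now turn to lower bounds. They concern the binary case with i.i.d. examples, and they hold even if the schedule is known. We average over a prior on the distribution, so we may fix the learner's random seed.

We use the van Trees inequality [19] in the following form. Let $\theta/\alpha$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. Let an observation take finitely many values, whose probabilities are positive and continuously differentiable in $\theta$, with Fisher information $I(\theta)$. Then every estimator satisfies

$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{\mathbb E I(\theta)+\pi^2/\alpha^2}. \tag{8}$$

For independent parameters, (8) holds for each one, by conditioning on the others and applying Jensen's inequality.

We also turn a predicted probability $p$ into an estimate $\hat\theta$, by clipping $\sigma^{-1}(p)$ to $[-1,1]$. For $|\theta|\le1$, Pinsker's inequality gives

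$$\mathrm{KL}\big(\sigma(\theta)\,\|\,p\big)\ge2\sigma'(1)^2(\hat\theta-\theta)^2\ge(\hat\theta-\theta)^2/13. \tag{9}$$

In the next theorem, each new feature reveals the labels of part of the population. What remains is a fresh estimation problem for all the original weights.

**Theorem 4.** *Let $K$ be an integer with $1\le K\le\min\{D/2,T\}$. In each case below, for every learner that sees all labels, there are a schedule and an i.i.d. binary stream with the stated regret.*

*(a) The features lie in $\{-1,0,1\}$, $U\ge D+\ln T$, and*

$$\mathrm{Reg}(U)\ge\frac{DK}{13000}\ln\Big(1+\frac{T}{DK6^K}\Big)-1.$$

*(b) The features are multiples of $2^{1-K}$ in $[-1,1]$, $U\ge D2^{K-1}+\ln T$, and*

$$\mathrm{Reg}(U)\ge\frac{DK}{13000}\ln\Big(1+\frac{T}{6DK^2}\Big)-1.$$

*Proof.* **The distribution.** Put $m=D-K$. For $i\le m$ and $k\le K$, draw independent parameters $\theta_{ik}$ from the prior in (8) with $\alpha=1$. An example has a cell $i\le m$, a level $a$ and a label $y$. The levels, and a key level $a_k$ for each $k$, are as follows.

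| Case | Levels | $a_k$ | $\rho_k(a)$ for $a\ge a_k$ |
|---|---|---|---|
| (a) | $\{1\}$ | $1$ | $6^{-k}/m$ |
| (b) | $\{1,\dots,K\}$ | $k$ | $\exp(-5\cdot2^{k-a})/(mK)$ |

Let $P_0$ be uniform on the triples $(i,a,y)$. For $k\ge1$, put $P_k(i,a,y)=0$ if $a<a_k$. Otherwise put

$$P_k(i,a,y)=\rho_k(a)\,\sigma(y\theta_{ik}s),\qquad s=2^{a_k-a}.$$

We claim that for $a\ge a_k$,

$$P_{k-1}(i,a,y)-P_k(i,a,y)\ge s\,P_k(i,a,y). \tag{10}$$

In case (a), $s=1$ and $\sigma(1)/\sigma(-1)=e$, so $P_k/P_{k-1}\le e/6<1/2$. In case (b), we use that $\ln\sigma$ is 1-Lipschitz. For $k\ge2$ this gives $P_k/P_{k-1}\le e^{-5s/2}e^{3s/2}=e^{-s}$, and for $k=1$ it gives $P_1/P_0\le e^{-4s}$. Since $e^s-1\ge s$, claim (10) follows.

Thus $P_0\ge P_1\ge\dots\ge P_K$. We may therefore attach to each example a variable $\tau\in\{1,\dots,K+1\}$ such that

$$\Pr(i,a,y,\ \tau>k)=P_k(i,a,y),\qquad 0\le k\le K.$$

The first $m$ features are visible from the start. Feature $i$ equals $2^{1-a}$ in cell $i$ and zero elsewhere. Feature $m+k$ equals $y\,\mathbb I[\tau\le k]$ and arrives in round $(k-1)n+1$, where $n=\lfloor T/K\rfloor$. Stage $k$ consists of the rounds with $m+k$ features.

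**The comparator.** In stage $k$, the features determine $y$ when $\tau\le k$. When $\tau>k$, its conditional law is $\sigma(y\theta_{ik}s)$. Take

$$w_i=2^{a_k-1}\theta_{ik}\quad(i\le m),\qquad w_{m+k}=2^{a_k-1}+\ln T,$$

with all other weights zero. Then $\|w\|_1\le U$. This model is exact when $\tau>k$, and its loss is at most $1/T$ when $\tau\le k$. So $\mathrm{Reg}(U)+1$ is at least the sum, over all rounds, of the expected KL divergence from the true conditional law to $p_t$.

**The information.** A labeled observation in stage $k$ is equivalent to $(i,a,y,\min\{\tau,k+1\})$. Observations from earlier stages have laws that do not involve $\theta_{ik}$. In stage $k$, only the probabilities $P_k(i,a,y)$ and $P_{k-1}(i,a,y)-P_k(i,a,y)$ with $a\ge a_k$ involve it.

Put $\omega_k=\rho_k(a_k)$, so that $\rho_k(a)\le e^5\omega_k$. We have $|\partial P_k/\partial\theta_{ik}|\le sP_k$. By (10), the Fisher information of one observation about $\theta_{ik}$ is at most

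$$\sum_{a\ge a_k}\sum_y s^2P_k^2\Big(\frac1{P_k}+\frac1{sP_k}\Big)
=\sum_{a\ge a_k}\rho_k(a)(s^2+s)\le\frac{10}3e^5\omega_k\le500\,\omega_k.$$

**The regret.** Consider a round of stage $k$ that follows $r$ earlier rounds of that stage. The instance with cell $i$, level $a_k$ and $\tau>k$ occurs with probability $\omega_k$, whatever the parameters. The learner's prediction on this instance is a function of the past. By (8) and (9), it contributes at least

$$\frac{\omega_k}{13\,(500\,\omega_kr+\pi^2)}$$

to the prior average of the expected divergence. Sum over $i$, $k$ and $0\le r<n$, and bound the sum over $r$ from below by an integral. The prior average of $\mathrm{Reg}(U)+1$ is then at least

$$\frac m{6500}\sum_{k=1}^K\ln(1+50\,n\,\omega_k).$$

Finally, $m\ge D/2$ and $n\ge T/(2K)$. In case (a), $\omega_k\ge6^{-K}/D$. In case (b), $50\,\omega_k\ge1/(3DK)$. Some choice of the parameters attains at least the prior average. □

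The last theorem shows how little an adaptive query rule can gain in the worst case.

**Theorem 5.** *In each case below, for every learner that makes at most $Q$ queries, there are a schedule and an i.i.d. binary stream with features in $\{-1,0,1\}$ and the stated regret.*

*(a) If $U\ge D$, then $\mathrm{Reg}(U)\ge\frac T{132}\min\{1,D/Q\}$.*

*(b) If $U\ge1$, $D\ge2$ and $4D^3\le Q\le T$, then $\mathrm{Reg}(U)\ge\frac TQ\Big(\frac{D\ln(D/2)}{104}-1\Big)$.*

*Proof.* In both constructions, the law of the instances is free of the parameters. The score of the learner's history is then a sum of martingale differences, one for each queried label. Its Fisher information is the expected sum of their conditional variances.

(a) Let all features be visible from the start. Let $x$ be the $i$th unit vector, with $i$ uniform, and let $\Pr(y\mid x)=\sigma(y\theta_i)$. Draw the $\theta_i$ independently from the prior with $\alpha=1$. The comparator $w=\theta$ is exact.

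Let $n_i$ be the expected number of queries in cell $i$, so that $\sum_in_i\le Q$. Each has information at most $1/4$. By (8), (9) and convexity, the average regret in every round is at least

$$\frac1{13D}\sum_{i=1}^D\frac1{n_i/4+\pi^2}\ge\frac D{13(Q/4+\pi^2D)}\ge\frac{\min\{1,D/Q\}}{132}.$$

(b) Draw the $\theta_j$ independently from the prior with $\alpha=\sqrt{D/Q}\le1/(2D)$. Let $x$ be uniform on $\{-1,1\}^D$, and let $\Pr(y\mid x)=(1+y\,\theta\cdot x)/2$. Feature $k$ arrives in round $(k-1)\lfloor T/D\rfloor+1$ and starts stage $k$. In that stage, the conditional mean of $y$ is $z=\sum_{j\le k}\theta_jx^{(j)}$, and $|z|\le1/2$.

The comparator $2(\theta_1,\dots,\theta_k)$ has norm at most one and predicts the mean $\tanh z$. Bounding KL divergence by $\chi^2$ divergence, its excess over the Bayes loss is at most

$$\mathbb E\,\frac{(z-\tanh z)^2}{1-\tanh^2z}\le\frac{\mathbb Ez^6}6\le\frac{15}6(D\alpha^2)^3\le\frac1Q.$$

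Let $f(x)=2p_t(+1)-1$ be the learner's predicted mean, viewed as a function of the current instance. Put $\hat\theta_j=\mathbb E_x[f(x)x^{(j)}]$. By the inequalities of Pinsker and Bessel, the learner's excess over the Bayes loss is at least $\frac12\sum_{j\le k}(\hat\theta_j-\theta_j)^2$.

A label has information at most $4/3$ about $\theta_j$ if feature $j$ is visible, and none otherwise. Let $n_{jk}$ be the expected number of queries in stages $j$ through $k$. By (8), in stage $k$,

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{\frac43n_{jk}+\pi^2Q/D}. \tag{11}$$

Fix $l\le D/2$. There are at least $D/2$ pairs with $k-j+1=l$, and their values $n_{jk}$ sum to at most $lQ$. By convexity, the right sides of (11) for these pairs sum to at least $D^2/(26\,lQ)$.

Each stage has at least $T/(2D)$ rounds, and $\sum_{l\le D/2}1/l\ge\ln(D/2)$. So the learner's total excess is at least $TD\ln(D/2)/(104Q)$ on average. Subtract the comparator's total excess, which is at most $T/Q$. □

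Let $R^*(Q)$ be the minimax value of $\mathrm{Reg}(U)$ with $Q$ labels. The worst case is over schedules and i.i.d. binary streams with $D$ features in $[-1,1]$.

**Corollary 1.**

*(a) If $\ln(UT)\le D\le T^{1/4}$, $U\ge2D$ and $T$ exceeds an absolute constant, then*

$$R^*(T)=\Theta\big(D\ln T\,\ln(UT)\big).$$

*(b) Fix $c>3$. If $Q\ge4D^3$, $UQ\le D^c$, $T\ge2U^2Q^3\ln(2D)$ and $D$ exceeds an absolute constant, then*

$$R^*(Q)=\Theta_c\big((T/Q)\,D\ln Q\big).$$

*Proof.* The upper bound in (a) is Theorem 2 with $Q=T$. For the lower bound there are two cases.

If $U\le T$, use Theorem 4(a) with $K=\lfloor(\ln T)/8\rfloor$. Then $K\le D/2$, $U\ge D+\ln T$ and $DK6^K\le T^{3/4}$. The regret is $\Omega(D\ln^2T)$.

If $U>T$, use Theorem 4(b) with $K=\lfloor(\ln U)/2\rfloor$. Then $K\le D/2$, $D2^{K-1}+\ln T\le U$ and $DK^2\le T^{3/4}$. The regret is $\Omega(D\ln U\ln T)$.

Part (b) follows from Theorems 3 and 5(b). □

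Some bound on the weights or on the precision of the features is necessary. For $U=\infty$ and $2\le D\le T$, take $K=\lfloor\min\{D/2,\sqrt{T/D}\}\rfloor$ in Theorem 4(b). The regret is then at least $c_0\min\{D^2,\sqrt{DT}\}-1$ for an absolute constant $c_0>0$.

## 5 CONCLUSION

For logistic regression on exchangeable trapezoidal streams with bounded features and weights, old labels keep almost all their value. A learner can follow the best model on the visible features at a polylogarithmic cost per feature, although every arrival may change every weight. Corollary 1 gives the exact order of the regret in one range with all labels and in another with scarce labels.

Two questions remain open. Our algorithms are exponential in $D$, and we do not know whether the same bounds are attainable in polynomial time. For label budgets between the two ranges, our upper and lower bounds differ by logarithmic factors.
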